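# A Short Proof of the Central Limit Theorem for Adaptation at Regeneration Times

Claude

*Autonomous unpublished manuscript*

A Markov chain Monte Carlo sampler can be retuned each time it regenerates. Gilks, Roberts, and Sahu (1998) showed that the resulting estimator, with a random scaling, is asymptotically standard normal. They assumed a uniform conditional moment bound of order 2 + ε on the centered tour sums, convergence in probability of the average conditional variance to a positive limit, and convergence in probability of the average tour length. Both limits may be random, and the original proof leaves this difficulty to a quoted martingale central limit theorem. This article proves the result directly, under the same assumptions. The argument of the characteristic function is itself made random, and is chosen from a negligible initial part of the run. One telescoping sum then gives the normal limit. No martingale limit theorem, stable convergence, or renewal theorem is used.

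KEY WORDS: Adaptive method; Characteristic function; Markov chain Monte Carlo; Martingale; Random norming; Regeneration.

## 1. INTRODUCTION

Markov chain Monte Carlo (MCMC) estimates an integral $\pi(g)=\int g\,d\pi$ by averaging $g$ along a chain that leaves π invariant. A run often reveals how its transition kernel could be improved, but repeated changes of kernel can spoil the limit of the averages (Gelfand and Sahu 1994). Gilks, Roberts, and Sahu (1998), hereafter GRS, avoided this by changing the kernel only at regeneration times, obtained by the splitting methods of Nummelin (1984) and Mykland, Tierney, and Yu (1995). Their main result, Theorem 2 of that article, is a central limit theorem. Its asymptotic variance $V^2$ per tour may be random, because early output can affect the tuning permanently.

The proof in GRS imports two results. Renewal theory shows that the centered tour sums are martingale differences, and a theorem in Basawa and Prakasa Rao (1980) gives the normal limit. Later work on adaptive MCMC has also quoted martingale limit theory at this point (see, e.g., Fort, Moulines, Priouret, and Vandekerkhove 2011).

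For constant $V$, the martingale theorem has short proofs by characteristic functions (Billingsley 1995, sec. 35; Brown 1971; McLeish 1974). Eagleson (1975) allowed a random limit that is known at the start. When $V$ depends on the whole run, the usual method is to prove the stronger property of *stable* convergence and then divide by $V$ (Aldous and Eagleson 1978; Hall and Heyde 1980, chap. 3; Häusler and Luschgy 2015, chap. 6). Other approaches to martingale limits use random time changes (Rootzén 1983) or tightness in path space (Rémillard and Vaillancourt 2023).

The proof given here rests on one observation. In a run of $n$ tours, the first $\lfloor\sqrt n\rfloor$ contribute negligibly to the error, yet they already determine $V$ approximately. For all later tours this approximation is a known quantity. We can therefore divide by it before taking any limit, and calculate as if the variance were constant.

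Section 2 describes the sampler and states the results. Section 3 compares the argument with earlier ones and identifies what is borrowed, and Section 4 discusses its scope. The Appendix contains complete proofs.

## 2. REGENERATION AND ADAPTATION

### 2.1 Splitting and Tours

Let $P$ be a transition kernel on $(E,\mathcal E)$ with invariant probability π. Assume that $P$ is irreducible, so that every set of positive π measure can be reached from every point. An *atom* for $P$ consists of a measurable function $s:E\to[0,1]$ with $\pi(s)>0$ and a probability measure ν such that

$$K(x,dy)=P(x,dy)-s(x)\nu(dy)\ \ge\ 0. \tag{1}$$

A *tour* of $(P,s,\nu)$ starts at a point drawn from ν. From a point $x$, it ends with probability $s(x)$, and continues to $dy$ with probability $K(x,dy)$. The retrospective construction in GRS has these same probabilities once its atom is normalized, so it needs no separate treatment.

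### 2.2 The Adaptive Sampler

The sampler runs tours in succession. Let $\mathcal F_j$ denote the history of the first $j$ tours, including their lengths. A triple $(P_j,s_j,\nu_j)$ as in Section 2.1 is chosen using $\mathcal F_{j-1}$. Conditionally on $\mathcal F_{j-1}$, the $j$th tour is a tour of that triple.

Fix a real π-integrable function $g$. Write $N_j$ for the number of points in tour $j$ and $G_j$ for the sum of $g$ over them, and put $Z_j=G_j-\pi(g)N_j$. Lemma A.1 shows that the tours are almost surely finite and that

$$\mathbb E[Z_j\mid\mathcal F_{j-1}]=0. \tag{2}$$

The estimator after $n$ tours is $R_n=\sum_{j\le n}G_j\big/\sum_{j\le n}N_j$. Its error is

$$R_n-\pi(g)=\frac{M_n}{n\bar N_n},\qquad\text{where}\quad M_n=\sum_{j=1}^nZ_j,\quad \bar N_n=\frac1n\sum_{j=1}^nN_j\ge1. \tag{3}$$

We also write

$$\sigma_j^2=\mathbb E[Z_j^2\mid\mathcal F_{j-1}],\qquad V_n=\Big(\frac1n\sum_{j=1}^n\sigma_j^2\Big)^{1/2}.$$

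### 2.3 Theoretical Results

The theorems are numbered as in GRS. The symbols $\Rightarrow$ and $\overset{P}{\to}$ stand for convergence in distribution and in probability.

*Theorem 1.* If $\mathbb E[Z_j^2]\le b^2<\infty$ for all $j$, then $\mathbb E[(R_n-\pi(g))^2]\le b^2/n$.

*Proof.* See the Appendix.

The main result is the following.

*Theorem 2.* Suppose that three conditions hold:

a. For some constants $\varepsilon>0$ and $b<\infty$, $\ \mathbb E[|Z_j|^{2+\varepsilon}\mid\mathcal F_{j-1}]\le b^{2+\varepsilon}$ for all $j$.

b. $V_n^2\overset{P}{\to}V^2$ for a random variable $V$ with $\Pr[V>0]=1$.

c. $\bar N_n\overset{P}{\to}C$ for a finite random variable $C$.

Then

$$\frac{\sqrt n\,C}{V}\,\big(R_n-\pi(g)\big)\Rightarrow \mathrm N(0,1). \tag{4}$$

*Proof.* See the Appendix.

These are the assumptions of GRS, with the absolute value in condition a made explicit. In particular, ε may be arbitrarily small, $V$ need not be bounded away from 0, and neither $P_j$ nor $\sigma_j^2$ need converge.

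GRS also studied the quantity

$$\widehat{\mathrm{MSE}}(R_n)=\frac{\sum_{j\le n}Z_j^2}{\big(\sum_{j\le n}N_j\big)^2},$$

assuming bounded conditional fourth moments. A similar telescoping sum shows that condition a is enough.

*Theorem 3.* Under conditions a, b, and c, $\ n\,\widehat{\mathrm{MSE}}(R_n)\overset{P}{\to}V^2/C^2$.

*Proof.* See the Appendix.

## 3. RELATION TO EARLIER PROOFS

### 3.1 The Stable Convergence Argument

By (3), the substance of Theorem 2 is that $M_n/(V\sqrt n)\Rightarrow\mathrm N(0,1)$. The simplest earlier route to this that we know is the one through stable convergence (Aldous and Eagleson 1978; Hall and Heyde 1980). Condition a removes the need for stopping times in that argument, but four stages remain:

1. Estimate an exponential product at a nonrandom frequency. If McLeish's product is used, this also requires a law of large numbers for $Z_j^2$.
2. Find the limiting integral of the product over each event of each $\mathcal F_k$. Extend this to all events by approximation, obtaining weak convergence in $L^1$.
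3. Remove the random variance factor from the product, obtaining stable convergence of $M_n/\sqrt n$ to a normal mixture.
4. Deduce the joint limit law of $(M_n/\sqrt n,V)$, and from it the limit law of the ratio.

### 3.2 A Random Frequency

Stages 2–4 are needed because the natural frequency, $t/V$, depends on the future and cannot be treated as a constant inside conditional expectations. The frequency

$$\frac{t}{\max(V_m,\delta)},\qquad m=\lfloor\sqrt n\rfloor,$$

can be so treated after tour $m$. Here $\delta>0$ is a cutoff that keeps it bounded. Stage 1 is no harder at this frequency than at a fixed one, and stages 2–4 are replaced by a single comparison of two exponents, (A.4). The proof thus involves no approximation of events, no mixture distribution, and no joint limit law.

The ingredients are classical. The compensated exponential and its telescoping estimate come from the constant-variance proof (Billingsley 1995, sec. 35; Brown 1971). Treating an already known variance as a constant is the idea behind Eagleson (1975). Discarding an initial segment is familiar from mixing and stable limit theorems (Aldous and Eagleson 1978; Rényi 1958). The contribution here is to let the discarded segment choose the frequency. We do not know of an earlier proof arranged in this way, although so elementary a device may have been noticed before.

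No novelty is claimed for the supporting results. Lemma A.1 is Kac's formula for a split chain (Nummelin 1984); Douc, Durmus, Enfroy, and Olsson (2022) gave a related short proof. The proof of Theorem 1 is that of GRS. Theorem 3 also follows from general results on quadratic variation (Hall and Heyde 1980, chap. 2).

## 4. DISCUSSION

Each assumption of Theorem 2 has a distinct role in the proof. Condition a bounds the exponential and its Taylor remainder. Condition b makes the early tours an adequate guide to $V$. Condition c enters only in the last line, to replace $\bar N_n$ by $C$.

The general martingale theorems cited in Section 1 cover triangular arrays under Lindeberg conditions, and we have not reproved them. That generality is not needed for the theorem of GRS. As in their article, conditions a–c must still be checked for any particular adaptation rule.

## APPENDIX: PROOFS

Besides elementary inequalities and bounded convergence, we use two textbook facts. The first is Lévy's continuity theorem: if $\mathbb E[e^{itX_n}]\to\mathbb E[e^{itX}]$ for all real $t$, then $X_n\Rightarrow X$. The second is Slutsky's lemma: if $X_n\Rightarrow X$ and $U_n\overset{P}{\to}1$, then $U_nX_n\Rightarrow X$.

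*Lemma A.1.* Let $\mu(A)$ be the expected number of visits to $A$ in a tour of $(P,s,\nu)$. Then $\mu=\pi/\pi(s)$.

*Proof.* By construction $\mu=\sum_{k\ge0}\nu K^k$, so $\mu=\nu+\mu K$. Invariance and (1) give $\pi=\pi(s)\nu+\pi K$, and iterating this identity gives $\pi\ge\pi(s)\mu$. Hence $\rho=\pi-\pi(s)\mu$ is a finite nonnegative measure with $\rho K=\rho$. Because $K(x,E)=1-s(x)$, comparing total masses gives $\rho(s)=0$, and so $\rho P=\rho$. It follows that $\rho(h)=0$, where $h=\sum_{k\ge0}P^ks$. By irreducibility, $h>0$ everywhere. Thus $\rho=0$. ∎

(The same holds if $P$ is assumed irreducible only with respect to some nonzero measure φ. Since $Ph\le h$, the chain cannot leave $H=\{h=0\}$. If $H$ were nonempty, then $\varphi(H^c)=0$, so $H$ could be reached from every point. But invariance gives $\int_{H^c}P^k(x,H)\,\pi(dx)=0$ for all $k$. This would force $\pi(H^c)=0$, contrary to $\pi(s)>0$.)

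Apply the lemma conditionally on $\mathcal F_{j-1}$. Integrating the function 1 gives $\mathbb E[N_j\mid\mathcal F_{j-1}]=1/\pi(s_j)<\infty$, and integrating $g-\pi(g)$ gives (2).

### Proof of Theorem 1

By (2) the $Z_j$ are orthogonal, so

$$\mathbb E[M_n^2]\le nb^2. \tag{A.1}$$

The result follows from (3), because $\bar N_n\ge1$. ∎

### Proof of Theorem 2

By Jensen's inequality, we may assume that $p=2+\varepsilon\le3$, and we have $\sigma_j\le b$. In particular, (A.1) holds. Taylor's formula gives, for real $x$ and $a\ge0$,

$$\begin{aligned}|e^{ix}-1-ix+x^2/2|&\le\min(x^2,|x|^3)\le|x|^p,\\ |e^{-a}-1+a|&\le\min(a,a^2)\le a^{p/2}.\end{aligned} \tag{A.2}$$

Fix $t\in\mathbb R$ and $\delta>0$, and let $c=|t|b/\delta$. For each $n$, put

$$m=\lfloor\sqrt n\rfloor,\qquad \theta_n=\frac{t}{\max(V_m,\delta)},\qquad u=\frac{\theta_n}{\sqrt n},$$

and define

$$Y_{n,k}=\exp\Big\{\sum_{j=m+1}^k\big(iuZ_j+\tfrac12u^2\sigma_j^2\big)\Big\},\qquad m\le k\le n.$$

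The variable $u$ is $\mathcal F_m$-measurable, and $|ub|\le c/\sqrt n$. Also, $Y_{n,m}=1$ and $|Y_{n,k}|\le e^{c^2/2}$.

*Step 1: Telescoping.* For $m<k\le n$, write $a=u^2\sigma_k^2/2$. Then

$$\mathbb E[Y_{n,k}-Y_{n,k-1}\mid\mathcal F_{k-1}]=Y_{n,k-1}\,e^{a}\,\Big(\mathbb E[e^{iuZ_k}\mid\mathcal F_{k-1}]-e^{-a}\Big).$$

By (2), (A.2), and condition a, both terms in the parentheses lie within $|ub|^p$ of $1-a$. The factor in front has modulus $|Y_{n,k}|\le e^{c^2/2}$. Taking expectations and summing over $k$ gives

$$\big|\mathbb E[Y_{n,n}]-1\big|\le2c^pe^{c^2/2}\,n^{1-p/2}\to0. \tag{A.3}$$

*Step 2: Replacing $V_m$ by $V$.* By condition b, $\theta_n\overset{P}{\to}\theta=t/\max(V,\delta)$. Put

$$Y_n^*=\exp\Big\{i\theta\frac{M_n}{\sqrt n}+\tfrac12\theta^2V^2\Big\},\qquad\text{so that}\quad|Y_n^*|\le e^{t^2/2}.$$

The exponent of $Y_{n,n}$ minus that of $Y_n^*$ is

$$i(\theta_n-\theta)\frac{M_n}{\sqrt n}\;-\;i\theta_n\frac{M_m}{\sqrt n}\;+\;\frac12\Big\{\theta_n^2\Big(V_n^2-\frac mnV_m^2\Big)-\theta^2V^2\Big\}. \tag{A.4}$$

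Since $|\theta_n|\le|t|/\delta$ and $m/n\to0$, all three terms tend to 0 in probability: the first two by (A.1), and the third by condition b. Thus $Y_{n,n}-Y_n^*$ is uniformly bounded and tends to 0 in probability. By (A.3) and bounded convergence, $\mathbb E[Y_n^*]\to1$.

*Step 3: Conclusion.* Let $W_n=M_n/(V\sqrt n)$. The variable $e^{-t^2/2}Y_n^*$ has modulus at most 1, and it equals $e^{itW_n}$ on $\{V\ge\delta\}$. Hence

$$\limsup_{n\to\infty}\big|\mathbb E[e^{itW_n}]-e^{-t^2/2}\big|\le2\Pr[V<\delta].$$

Letting $\delta\downarrow0$ and applying Lévy's theorem gives $W_n\Rightarrow\mathrm N(0,1)$. By (3), the left side of (4) is $W_nC/\bar N_n$, and $C/\bar N_n\overset{P}{\to}1$ by condition c. Slutsky's lemma completes the proof. ∎

### Proof of Theorem 3

Again take $p=2+\varepsilon\le3$, and put $D_j=Z_j^2-\sigma_j^2$. Then $\mathbb E[D_j\mid\mathcal F_{j-1}]=0$. Since $|D_j|\le\max(Z_j^2,\sigma_j^2)$, we also have $\mathbb E[|D_j|^{p/2}\mid\mathcal F_{j-1}]\le2b^p$. Telescoping, with the bound $|e^{ix}-1-ix|\le2|x|^{p/2}$, gives

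$$\Big|\mathbb E\Big[\exp\Big\{\frac{it}{n}\sum_{j=1}^nD_j\Big\}\Big]-1\Big|\le\sum_{j=1}^n\mathbb E\Big|\mathbb E[e^{itD_j/n}\mid\mathcal F_{j-1}]-1\Big|\le4b^p|t|^{p/2}n^{1-p/2}\to0.$$

So $n^{-1}\sum_{j\le n}D_j$ tends to 0 in distribution, and hence in probability. By condition b, $n^{-1}\sum_{j\le n}Z_j^2\overset{P}{\to}V^2$. Dividing by $\bar N_n^2\overset{P}{\to}C^2\ge1$ gives the result. ∎
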